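# ROBUST OPTION MODELLING WITH MANY UNDERLYINGS UNDER PAIRWISE ELLIPSOIDAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the requirement that a portfolio of stocks and single-stock options, held long or short, has a nonnegative payoff on an ellipsoid of returns. The exact conic model of Lutgens and Sturm can grow exponentially with the number $n$ of underlyings. We assume that the quadratic form of the ellipsoid is a sum of squares involving at most two assets each, as it is in every market with nonnegative partial correlations. We prove that there is then a system of linear inequalities that accepts only robust portfolios, and accepts every portfolio whose payoff is at least $\varepsilon$ times its range on an ellipsoid larger by a factor $O(\varepsilon^{-3/2})$. This factor does not depend on $n$. The size of the system is polynomial in $n$, the number of options and the largest variance inflation factor $\kappa$. A construction in time polynomial in the input length and $\kappa$ loses a further factor $O(\sqrt{\log n})$. The proof rests on an approximate S-lemma for separable functions. With three assets per square, linear systems of polynomial size cannot give such a guarantee in general.

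*Key words and phrases.* Robust Optimization, Option Portfolios, S-lemma, M-matrices, Extended Formulations.

## 1. Introduction

A robust portfolio is one that meets its constraints for all returns in a confidence region around an estimate. If the region is an ellipsoid and the portfolio holds only stocks, each such constraint is a single second order cone constraint [BTN98]. Much of the appeal of the robust approach comes from this fact.

Lutgens and Sturm [LS02, LSK06] brought options into the model. They cut the ellipsoid into pieces on which every option is either in or out of the money, and they dualize each piece. The result is exact. With $m_j$ options on underlying $j$, however, there can be $\prod_j(m_j+1)$ pieces. The method is therefore limited to a few underlyings, and the empirical study in [LS02] has two.

Later work avoids the enumeration in several ways. If all options are held long, the payoff is convex and there is a compact exact model [ZRK11]. Alternatively, the payoff may be replaced by a quadratic approximation [ZKR13]. For written straddles struck at the centre of the ellipsoid, Nesterov's theorem [Nes98] gives a semidefinite model that loses a factor $\sqrt{\pi/2}$ in the radius. Exact methods and safe approximations for sums of piecewise linear functions are developed in [GdH13, AJD16]. We know of no compact model with a dimension-free guarantee for both long and short positions, at arbitrary exercise prices, under a dense correlation structure of unrestricted rank.

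We give such a model for *pairwise* ellipsoids $\|C(r-\tilde r)\|\le\theta$, those for which $C$ can be chosen with at most two nonzeros in each row. The class contains all covariance matrices whose inverse has no positive off-diagonal entry. These totally positive matrices include single index and latent tree models with positive loadings, and Agrawal et al. [ARU22] give empirical support for their use in portfolio selection.

Our model is a safe linear system, of size polynomial in the numbers of assets and options and in the largest variance inflation factor. Its conservatism is bounded by an enlargement of the radius together with a margin of $\varepsilon$ times the range of the payoff. We prove that an enlargement depending on $\varepsilon$ alone is possible. Our efficient construction needs an extra factor $O(\sqrt{\log n})$. The margin disappears if all options are written, and it becomes a factor $1+2\varepsilon$ in the benchmark tracking problem of [LS02].

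The main step is an S-lemma. We show that a totally positive quadratic form can be supplemented by one fixed portfolio of call and put spreads, after which a single Lagrange multiplier is nearly sufficient for *every* separable function. The approximate S-lemma of [BTNR02], by comparison, concerns quadratic functions. The closest results on the side of graphs are the logarithmic approximations for the spectral profile [RST10] and for problems with a bound on a cut [Räc08].

Several tools are borrowed. A separable function plus a totally positive quadratic *penalty* can be minimized on a grid by a minimum cut [Ish03], see also [Bac19]. Our task is to pass from a penalty to a constraint. For this we use Maz'ya's capacitary inequality [Maz11], the IMS localization formula [CFKS87], and an energy estimate in the style of Frostman. Mixed signs are treated by Gremban's doubling [Gre96] and a rounding related to [GW95, FL06].

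The paper is organized as follows. Section 2 states the problem and the main theorem. The S-lemma is proved in Section 3, and Section 4 derives the linear system from it. Section 5 treats written options and benchmark tracking. Section 6 shows that several natural improvements of the theorem fail, some of them under complexity hypotheses.

## 2. Problem description: options on many underlyings

There are $n$ underlyings with returns $r\in\Re^n$, and $m$ calls and puts that expire at the end of the period. Option $i$ is written on a single underlying $j(i)$. A portfolio $y=(x_0,x,x')$, with entries of any sign, has payoff

$$f(r;y)=x_0+x^Tr+\sum_{i=1}^m x_i'\max\{0,\ b_i+a_ir_{j(i)}\}. \tag{1}$$

We call a function *separable* if it has the form $\sum_jf_j(r_j)$ with continuous $f_j$. The payoffs (1) are exactly the separable piecewise linear functions with kinks at the exercise prices.

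Let $C$ have full column rank, and put $\Sigma=(C^TC)^{-1}$. The robust constraint is

$$f(r;y)\ge0\quad\text{for all } r\in\mathcal U_\theta:=\{r\in\Re^n\mid \|C(r-\tilde r)\|\le\theta\}. \tag{2}$$

In [LS02] the ellipsoid is also intersected with $\Re^n_+$. Omitting this is safe, and changes nothing if the ellipsoid lies in $\Re^n_+$.

Write $\operatorname{osc}_Uf=\max_Uf-\min_Uf$. A set $\mathcal K$ of portfolios is *safe* if all its members satisfy (2). It is *$(\alpha,\varepsilon)$-tight* if it contains every $y$ with

$$\min_{\mathcal U_{\alpha\theta}}f(\cdot\,;y)\ \ge\ \varepsilon\operatorname{osc}_{\mathcal U_{\alpha\theta}}f(\cdot\,;y). \tag{3}$$

The ellipsoid is *pairwise* if $\operatorname{diag}(h)\,C^TC\operatorname{diag}(h)$ is weakly diagonally dominant for some $h>0$. By [BCPT05], this holds if and only if $C$ can be chosen with at most two nonzeros in each row. The ellipsoid is *totally positive* if $C^TC$ has no positive off-diagonal entry. It is then pairwise, as the normalization in Section 3 shows.

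Finally, let $\kappa=\max_j\Sigma_{jj}(\Sigma^{-1})_{jj}$. This is the largest variance inflation factor $1/(1-R_j^2)$, where $R_j^2$ belongs to the regression of asset $j$ on the others.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every pairwise ellipsoid and all single-underlying options as in (1).*

(i) *There exists a safe cone $\mathcal K$, described by $O(m^2+n^4\kappa)$ linear inequalities in $y$ and auxiliary variables, that is $(c\,\varepsilon^{-3/2},\varepsilon)$-tight for all $\varepsilon\in(0,1]$.*

(ii) *For rational data, a safe cone of the same size that is $(c\,\varepsilon^{-3/2}\sqrt{1+\ln n},\ \varepsilon)$-tight for all $\varepsilon\in(0,1]$ can be computed in time polynomial in the input length and $\kappa$.*

*For totally positive ellipsoids, $\varepsilon^{-3/2}$ improves to $\varepsilon^{-1/2}$ and $n^4$ to $n^3$.*

A substitution $r=\tilde r+\operatorname{diag}(h)u$ preserves separability and $\kappa$. For suitable $h>0$, which can be found by linear programming, it turns $\mathcal U_{\alpha\theta}$ into $\mathcal U(\alpha)=\{u\mid\mathcal E(u)\le\alpha^2\}$, where

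$$\mathcal E(u)=u^TQu=\sum_{i<j}w_{ij}(u_i-\sigma_{ij}u_j)^2+\sum_jd_ju_j^2. \tag{4}$$

Here $w_{ij}=w_{ji}\ge0$, $w_{jj}=0$, $d_j\ge0$ and $\sigma_{ij}=\sigma_{ji}=\pm1$. We call $\mathcal E(u)$ the *energy* of $u$. With $G=Q^{-1}$ we have $u_j^2\le G_{jj}\mathcal E(u)$.

Products, absolute values, maxima $\vee$ and minima $\wedge$ of vectors are taken componentwise. We write $\nu(S)=\sum_{j\in S}\nu_j$ and $\{u\ge s\}=\{j\mid u_j\ge s\}$.

## 3. An S-lemma for separable functions

The usual S-procedure certifies (2) by a multiplier $\lambda\ge0$ with $f+\lambda(\mathcal E-1)\ge0$. This can be very conservative, even if it is imposed only on the smallest box containing $\mathcal U(1)$.

For an example, let $n\ge256$, let $\operatorname{av}(u)$ be the average of the $u_j$, and take

$$\mathcal E(u)=\sum_j(u_j-\operatorname{av}(u))^2+n^{-1/2}\|u\|^2,\qquad f(u)=x_0-\sum_j(u_j-\tfrac12)^+ .$$

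On $\mathcal U(1)$ we have $|\operatorname{av}(u)|\le\frac14$. Since $(s-\frac14)^+\le s^2$, the capital $x_0=1$ suffices. Yet the points $0$ and $\frac34\mathbf 1$ show that the S-procedure demands $x_0\ge\sqrt n/8$.

We will repair this by adding a separable term to $\mathcal E$. Its coefficients come from the following lemma, which holds for any signs in (4).

**Lemma 1.** *Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,n\}$ with union $V$. There are $\nu\in\Re^n_+$, vanishing outside $V$, and finitely many vectors $\phi^a$, each supported in a member of $\mathcal S$, such that $X=\sum_a\phi^a(\phi^a)^T$ satisfies*

$$X_{jj}=1\quad\text{and}\quad \nu_j\ge(QX)_{jj}+\frac1{2nG_{jj}}\qquad\text{for } j\in V, \tag{5}$$

*and*

$$\sum_j\nu_ju_j^2\le2\mathcal E(u)\qquad\text{for all } u \text{ supported in a member of }\mathcal S. \tag{6}$$

*If $Q$ is rational and $\mathcal S$ is listed explicitly, such a $\nu$ can be computed in polynomial time.*

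*Proof.* Minimize $\operatorname{tr}(QX)$ over all $X=\sum_{S\in\mathcal S}X^S$, where $X^S\succeq0$ is supported on $S\times S$ and $X_{jj}=1$ for $j\in V$. The minimum is attained. Factoring the optimal blocks gives the $\phi^a$. Since $|X_{ij}|\le1$,

$$(QX)_{jj}=d_j+\sum_iw_{ij}(1-\sigma_{ij}X_{ij})\ge d_j\ge0\qquad(j\in V). \tag{7}$$

The dual problem maximizes $\nu'(V)$ subject to $Z^S:=(Q-\operatorname{diag}\nu')_{SS}\succeq0$ for all $S\in\mathcal S$. It is strictly feasible at $\nu'=0$, so there is no duality gap. Let $\nu'$ be feasible and within $\delta$ of the optimum. Then $\sum_S\operatorname{tr}(Z^SX^S)\le\delta$.

Positive semidefinite matrices satisfy $YZY\preceq\operatorname{tr}(ZY)Y$, and hence $(ZY)_{jj}^2\le Z_{jj}Y_{jj}\operatorname{tr}(ZY)$. Apply this to each pair $Z^S,X^S$ with $j\in S$, and use Cauchy–Schwarz. For $e_j=|(QX)_{jj}-\nu_j'|$ we obtain

$$e_j^2\le\delta(Q_{jj}-\nu'_j)\le\delta(Q_{jj}+e_j).$$

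Put $\eta_j=1/(2nG_{jj})$ and choose $\delta\le\min_j\eta_j^2/(Q_{jj}+\eta_j)$. Then $e_j\le\eta_j$, so $\nu_j=\nu'_j+2\eta_j$ satisfies (5). It satisfies (6) because $Z^S\succeq0$ and $\sum_j2\eta_ju_j^2\le\mathcal E(u)$.

The same estimate shows that the extra constraint $\nu'\ge-\mathbf 1$ does not change the dual value. With it, the dual feasible set is bounded and contains $[-1,0]^V$. The ellipsoid method [GLS88] therefore finds $\nu'$ in polynomial time. □

For the rest of this section the ellipsoid is totally positive. Then $\Sigma$, as the inverse of an M-matrix, has nonnegative entries.

We fix a particular normalization. Choose rational $\delta_j$ with $\delta_j/2<\theta\sqrt{\Sigma_{jj}}\le\delta_j$, and put $k_j=\sum_i\theta^2\Sigma_{ij}/(\delta_i\delta_j)$. Then $\frac14<k_j\le n$. The substitution $r_j=\tilde r_j+\delta_jk_ju_j$ gives $Q\mathbf 1=k$. Thus (4) holds with all $\sigma_{ij}=1$ and $d=k$. With $\bar u_j=1/k_j$ we have

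$$\mathcal E(\mathbf 1)\le n^2,\qquad \bar u_j<4,\qquad \bar u_j^2/4<G_{jj}\le\bar u_j^2. \tag{8}$$

In particular, the box $D=\{u\mid |u|\le\bar u\}$ contains $\mathcal U(1)$.

The *capacity* of a set $S$ is

$$\operatorname{cap}(S)=\min\{\mathcal E(u)\mid u_j\ge1\text{ for } j\in S\}.$$

Since $\mathcal E(|u|)\le\mathcal E(u)$, there is a minimizer $\chi_S\ge0$. Note that $\operatorname{cap}\{j\}=1/G_{jj}$. For $t>0$, define the ramp

$$T_t(s)=\min\{(s-t/2)^+,\ t/2\},$$

and apply it to vectors componentwise. The next lemma collects standard facts.

**Lemma 2.**

(a) *$\mathcal E(u\vee v)+\mathcal E(u\wedge v)\le\mathcal E(u)+\mathcal E(v)$.*

(b) *For $u\ge0$ and $t>0$,*
$$\sum_{k\in\mathbb Z}\mathcal E(T_{2^kt}u)\le\mathcal E(u),\qquad \int_0^\infty\operatorname{cap}\{u\ge s\}\,2s\,ds\le6\,\mathcal E(u).$$

(c) *Let $g$ be column $a$ of $G$. Then $0\le g_j\le G_{aa}$ for all $j$. For $0\le s_0<s$, the vector $\min\{(g-s_0)^+,s-s_0\}$ has energy at most $s-s_0$. In particular $\operatorname{cap}\{g\ge s\}\le1/s$.*

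*Proof.* Part (a) holds for each term of (4). So does the first inequality in (b), because the increments of the ramps between two nonnegative numbers have the same sign and add up to their difference. Moreover $\operatorname{cap}\{u\ge s\}\le4s^{-2}\mathcal E(T_su)$. Hence the integral is at most

$$8\int_1^2\sum_k\mathcal E(T_{2^ks}u)\,\frac{ds}s\le8\ln2\cdot\mathcal E(u).$$

For (c), let $T$ be nondecreasing and 1-Lipschitz with $T(0)=0$. Comparing terms in (4) gives $\mathcal E(Tg)\le(Tg)^TQg=T(G_{aa})$. Apply this to $T(x)=(x-G_{aa})^+$ and to the stated truncation. □

Let $\mathcal T$ be the set of the numbers $2^k/n$, $k=0,1,\dots$, that are less than 4. For $t\in\mathcal T$ we consider two choices of a family $\mathcal S_t$:

- **(I)** all nonempty sets of capacity at most $16/t^2$;
- **(II)** the nonempty sets among $\{j\mid G_{aj}>t^2/16\}$, $a=1,\dots,n$.

In both cases the members have capacity at most $16/t^2$, by Lemma 2(c). By (8), their union contains every $j$ with $\bar u_j\ge t$. Let $\nu^t$ be given by Lemma 1 for $\mathcal S_t$, and define

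$$\omega(u)=\sum_{t\in\mathcal T}\frac t2\sum_j\nu_j^t\,T_t(|u_j|),\qquad H(u)=\mathcal E(u)+\omega(u). \tag{9}$$

The function $\omega$ is the payoff of $O(n\log 2n)$ call and put spreads, and it depends on the ellipsoid only. With choice (II) it is computable in polynomial time. We first show that it is small on the ellipsoid.

**Lemma 3.** *If $\mathcal E(u)\le1$ then $H(u)\le L$, where $L=9$ for choice (I) and $L=33+32\ln n$ for choice (II).*

*Proof.* To bound $\omega(u)$ we may assume $u\ge0$. Fix $t\in\mathcal T$, and write $\nu=\nu^t$, $S=\{u\ge t/2\}$ and $v=T_{t/2}u$. The contribution of $t$ to $\omega(u)$ is at most $t^2\nu(S)/4$, and $v=t/4$ on $S$. By Lemma 2(b) it suffices to prove

$$t^2\nu(S)/4\le(L-1)\,\mathcal E(v). \tag{10}$$

We may assume $\nu(S)>0$.

For choice (I), the support of $v$ lies in $\{u\ge t/4\}$, which has capacity at most $16/t^2$. So (6) gives $t^2\nu(S)/16\le2\mathcal E(v)$, which is (10).

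For choice (II), put $q=\operatorname{cap}(S)\le4/t^2$, $s_0=t^2/16$ and $s_1=1/(2q)\ge2s_0$. Let $a\in S$, and let $g$ be column $a$ of $G$. Applying (6) to the vector in Lemma 2(c) gives

$$\nu\{g\ge s\}\le\frac2{s-s_0}\le\frac4s\qquad(s\ge s_1).$$

Since $G_{aa}\ge1/q>s_1$, this also shows $\nu_a\le4/G_{aa}$. If $\nu_a>0$, integration over $s$ yields

$$\sum_{j\in S}\nu_jG_{aj}\le s_1\nu(S)+\int_{s_1}^{G_{aa}}\frac{4\,ds}s\le\frac{\nu(S)}{2q}+4\ln\frac{8q}{\nu_a}.$$

On the other hand $\nu(S)\le\sum_{j\in S}\nu_j(\chi_S)_j$, so Cauchy–Schwarz gives

$$\nu(S)^2\le q\sum_{a,j\in S}\nu_a\nu_jG_{aj}.$$

Combining the two and using concavity of the logarithm, we get

$$\frac{\nu(S)^2}{2q}\le4\sum_{a\in S}\nu_a\ln\frac{8q}{\nu_a}\le4\nu(S)\ln\frac{8qn}{\nu(S)}.$$

Thus $x=\nu(S)/(8q)$ satisfies $x\le\ln(n/x)$, whence $x\le1+\ln n$. Since $q\le16\,\mathcal E(v)/t^2$, inequality (10) follows. □

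Next we show that $H$ bounds the number of scenarios of low energy needed to cover a given scenario. For $v\ge0$, let

$$[v]=\{(j,\tau)\mid 0\le\tau<v_j\}$$

be the region below $v$. A *cover* of $R\ge0$ is a finite family of vectors $\Phi^i\ge0$ with weights $z_i\ge0$ such that

$$\gamma(p):=\sum_{i:\ p\in[\Phi^i]}z_i\ \ge\ 1\qquad\text{for all } p\in[R]. \tag{11}$$

**Lemma 4.** *Let $A\ge256$, $R\in D$ and $R\ge0$. Then $R$ has a cover with $\mathcal E(\Phi^i)\le A$ for all $i$ and $\sum_iz_i\le5+1536\,H(R)/A$.*

*Proof.* We first build a cover by vectors of energy at most 64, in which the weighted sum of the energies is at most $M:=1+96H(R)$.

Give weight 1 to $\mathbf 1/n$. This vector has energy at most 1 and covers all points with $\tau<1/n$.

Now fix $t\in\mathcal T$, put $v=T_tR$, and let $\phi^a$ and $X$ belong to $\nu^t$ in Lemma 1. Expanding $v_iv_j=\frac12(v_i^2+v_j^2-(v_i-v_j)^2)$ gives the localization formula

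$$\sum_a\mathcal E(\phi^av)=\sum_j(QX)_{jj}v_j^2+\sum_{i<j}w_{ij}X_{ij}(v_i-v_j)^2\le\frac t2\sum_j\nu^t_jv_j+\mathcal E(v). \tag{12}$$

For every $a$ and every $s>0$ such that $S=\{|\phi^av|\ge s\}$ is nonempty, give weight $8t^{-2}s\,ds$ to the vector $2t\chi_S$. Only finitely many vectors occur. Each has energy at most 64, because $S$ lies in a member of $\mathcal S_t$.

If $R_j\ge t$, the sets containing $j$ have total weight $4t^{-2}\sum_a(\phi^a_jv_j)^2=1$. So all points of $[R]$ with $t\le\tau<2t$ are covered. Since $R_j<4$, the levels $t\in\mathcal T$ together cover the rest of $[R]$.

By Lemma 2(b), the weighted sum of the energies at level $t$ is at most $16\cdot6\sum_a\mathcal E(\phi^av)$. By (12) and Lemma 2(b), the sum over $t$ is at most $96H(R)$. This completes the first cover. It remains a cover when weights above 1 are reduced to 1, and we do so.

Put $\rho=\min\{1,A/(4M)\}$. Select the vectors independently, each with probability $\rho$ times its weight. Let $\Phi$ be the maximum of the selected vectors if their energies add up to at most $A$. Otherwise, or if nothing is selected, let $\Phi=0$. By Lemma 2(a), $\mathcal E(\Phi)\le A$.

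Fix $p\in[R]$. With probability at least $1-e^{-\rho}\ge\rho/2$, some selected vector covers $p$. Condition on which vector is the first to do so, in a fixed order. The expected sum of the selected energies is then at most $64+\rho M\le A/2$. Markov's inequality gives $\Pr(p\in[\Phi])\ge\rho/4$.

The possible values of $\Phi$, weighted by $4/\rho$ times their probabilities, therefore form a cover. Its total weight is $\max\{4,16M/A\}$, which is within the stated bound. □

A scenario lying below a vector of low energy may itself have high energy. The next lemma controls the payoff in such a scenario by slicing it.

**Lemma 5.** *Let $f$ be separable, and let $\Omega$ be its oscillation on $\{\mathcal E\le2A\}$. If $0\le v\le\Phi$ and $\mathcal E(\Phi)\le A$, then*

$$|f(v)-f(0)|\le(1+\mathcal E(v)/A)\,\Omega.$$

*Proof.* For $0\le a\le b\le1$ put $v^{a,b}=(v\wedge b\Phi)\vee a\Phi$. The minimum of $v\wedge b\Phi$ and $a\Phi$ is $v\wedge a\Phi$. So separability and Lemma 2(a) give

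$$f(v\wedge b\Phi)-f(v\wedge a\Phi)=f(v^{a,b})-f(a\Phi), \tag{13}$$

$$\mathcal E(v\wedge b\Phi)-\mathcal E(v\wedge a\Phi)\ge\mathcal E(v^{a,b})-A. \tag{14}$$

Start at $a=0$. If $\mathcal E(v^{a,1})\le2A$, make a final step to $b=1$. Otherwise, since $\mathcal E(v^{a,a})\le A$, there is $b\in(a,1)$ with $\mathcal E(v^{a,b})=2A$. Step to this $b$ and repeat.

Suppose there are at least $k\ge1$ non-final steps. Apply (14) to the first $k-1$ of them, and then to the pair $(a,1)$, where $a$ is the start of step $k$. Adding up gives $\mathcal E(v)\ge kA$. Hence there are at most $1+\mathcal E(v)/A$ steps in all. By (13), each changes $f(v\wedge a\Phi)$ by at most $\Omega$. □

**Theorem 2.** *Let the ellipsoid be totally positive, and let $H$ be given by (9) with either choice of families. Put $c_0=20000$. For every separable $f$ and every $\alpha\ge\sqrt{512}$,*

$$f(u)+\lambda H(u)\ \ge\ \min_{\mathcal U(\alpha)}f\quad\text{for all } u\in D,\qquad\text{where }\ \lambda=\frac{c_0}{\alpha^2}\operatorname{osc}_{\mathcal U(\alpha)}f .$$

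*Proof.* Put $A=\alpha^2/2$ and $\Omega=\operatorname{osc}_{\mathcal U(\alpha)}f$. We may assume $f_j(0)=0$ for all $j$.

Consider first $R\in D$ with $R\ge0$. Take the cover of Lemma 4, with total weight $K$, and define $\gamma$ at all points by the sum in (11). Each $\gamma(j,\cdot)$ is a nonincreasing, right-continuous step function. So for $s>0$ there is a vector $\Gamma^s\ge0$ with $[\Gamma^s]=\{p\mid\gamma(p)>s\}$. Put

$$P^{i,s}=\Phi^i\wedge(R\vee\Gamma^s),\qquad N^{i,s}=\Phi^i\wedge\Gamma^s,\qquad \langle\,\cdot\,\rangle=\sum_iz_i\int_1^\infty(\,\cdot\,)\,\frac{ds}{s^2}.$$

Note that $\langle1\rangle=K$.

The set $[P^{i,s}]\setminus[N^{i,s}]$ consists of the points $p\in[\Phi^i]\cap[R]$ with $\gamma(p)\le s$. For $p\in[R]$ we have $\gamma(p)\ge1$ and $\gamma(p)\int_{\gamma(p)}^\infty s^{-2}ds=1$. Therefore

$$1_{[R]}=\langle1_{[P]}-1_{[N]}\rangle.$$

Only finitely many vectors occur in this identity. Interpolate each $f_j$ piecewise linearly at 0 and at their $j$th coordinates, and integrate the identity against the derivatives. This gives

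$$f(R)=\langle f(P)-f(N)\rangle. \tag{15}$$

To bound the energies of $P$ and $N$, we write $\mathcal E$ as a cut function. Add an index 0 with $w_{0j}=w_{j0}=d_j$, and give every vector the coordinate $v_0=0$. On pairs of points $p=(i,\tau)$, $q=(j,\tau')$ with $\tau>\tau'\ge0$, let $\pi$ be the measure $2w_{ij}\,d\tau\,d\tau'$. Let $\partial v$ be the set of pairs with $p\in[v]$ and $q\notin[v]$. If $v_i>v_j$, the pairs in $\partial v$ with these two indices form a triangle of area $(v_i-v_j)^2/2$. Hence

$$\mathcal E(v)=\pi(\partial v)\qquad\text{for } v\ge0.$$

A pair in $\partial(\Phi^i\wedge v)$ either lies in $\partial\Phi^i$, or lies in $\partial v$ and has $q\in[\Phi^i]$. Thus

$$\sum_iz_i\,\mathcal E(\Phi^i\wedge v)\le KA+\int_{\partial v}\gamma(q)\,d\pi .$$

Take $v=R\vee\Gamma^s$. Every pair in $\partial v$ then has $\gamma(q)\le s$ and lies in $\partial R\cup\partial\Gamma^s$. So the last integral is at most

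$$\int_{\partial R}\gamma(q)\,1_{\{\gamma(q)\le s\}}\,d\pi+s\,\mathcal E(\Gamma^s).$$

Integrate against $s^{-2}ds$ over $[1,\infty)$. The first term contributes at most $\mathcal E(R)$. The second contributes at most

$$\int_0^\infty\mathcal E(\Gamma^s)\,ds=\int(\gamma(p)-\gamma(q))^+\,d\pi\le\sum_iz_i\,\mathcal E(\Phi^i)\le KA.$$

Hence $\langle\mathcal E(P)\rangle\le2KA+\mathcal E(R)$. The same argument with $v=\Gamma^s$ gives $\langle\mathcal E(N)\rangle\le2KA$.

Both $P^{i,s}$ and $N^{i,s}$ lie between 0 and $\Phi^i$. By (15), Lemma 5 and Lemma 4,

$$|f(R)|\le\bigl(6K+\mathcal E(R)/A\bigr)\Omega\le\bigl(30+9217\,H(R)/A\bigr)\Omega. \tag{16}$$

Now let $u\in D$ be arbitrary, with positive and negative parts $u^+$ and $u^-$. We have $f(u)=f(u^+)+f(-u^-)$ and $H(u^+)+H(u^-)\le H(u)$. Applying (16) to $f$ and to its reflection gives

$$|f(u)|\le(60+9217\,H(u)/A)\,\Omega.$$

If $u\in\mathcal U(\alpha)$, the theorem holds trivially. Otherwise $H(u)>2A$, so $|f(u)|\le9247\,\Omega H(u)/A\le\lambda H(u)$. Then $f(u)+\lambda H(u)\ge0=f(0)\ge\min_{\mathcal U(\alpha)}f$. □

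## 4. Duality and a linear formulation

Theorem 2 replaces the ellipsoidal constraint by a penalty. The penalized condition has a compact dual, as the following known lemma shows; cf. [Ish03, Bac19].

**Lemma 6.** *Let $\Lambda_j\subset\Re$ be finite and nonempty, let $\eta_j:\Lambda_j\to\Re$, and let $\lambda\ge0$. Then*

$$\sum_j\eta_j(u_j)+\lambda\sum_{i<j}w_{ij}(u_i-u_j)^2\ge0\qquad\text{for all } u\in\Lambda:=\textstyle\prod_j\Lambda_j$$

*if and only if there are numbers $\beta_i$ and $\psi_{ij}(s)$, for $i\ne j$ and $s\in\Lambda_i$, such that*

$$\psi_{ij}(s)+\psi_{ji}(s')\le\lambda w_{ij}(s-s')^2,\qquad \eta_i(s)+\sum_{j\ne i}\psi_{ij}(s)\ge\beta_i,\qquad\sum_i\beta_i\ge0 \tag{17}$$

*for all indices and all $s\in\Lambda_i$, $s'\in\Lambda_j$.*

*Proof.* Sufficiency follows by adding the inequalities. For necessity, maximize $\sum_i\beta_i$ under the first two groups of constraints. The dual linear program chooses a distribution on each $\Lambda_j$ and a coupling for each pair $i<j$, and minimizes the sum of the expected terms. Given the distributions, the quantile coupling minimizes every $\mathbb E(u_i-u_j)^2$. These couplings all come from one random vector in $\Lambda$, so the optimal value is nonnegative. □

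*Proof of Theorem 1 for totally positive ellipsoids.* Let $\Lambda_j\subset[-\bar u_j,\bar u_j]$ contain the two endpoints and all kinks of the payoffs and of $\omega$ in this interval. Add equally spaced points so that no gap exceeds $2/\sqrt{nQ_{jj}}$. By (8), $O(\sqrt{n\kappa})$ added points suffice. Hence $\sum_j|\Lambda_j|=O(m+n^{3/2}\kappa^{1/2})$.

Let $\mathcal K$ be the set of all $y$ for which some $\lambda\ge0$ satisfies

$$f(u;y)+\lambda\,(H(u)-L-1)\ge0\qquad\text{for all } u\in\Lambda. \tag{18}$$

Apart from the terms $\lambda w_{ij}(u_i-u_j)^2$, the left side is separable in $u$ and linear in $(y,\lambda)$. So Lemma 6 describes $\mathcal K$ by $O(m^2+n^3\kappa)$ linear inequalities.

To see that $\mathcal K$ is safe, let $u\in\mathcal U(1)$. Round the coordinates independently and without bias to adjacent grid points. This preserves $f$ and $\omega$ in expectation. It raises the expected energy by at most $\sum_jQ_{jj}/(nQ_{jj})=1$. So (18) and Lemma 3 give $f(u;y)\ge\lambda(L-H(u))\ge0$.

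For tightness, put $\alpha^2=c_0(L+1)/\varepsilon$ and suppose (3) holds. The multiplier of Theorem 2 satisfies

$$\lambda(L+1)=\varepsilon\operatorname{osc}_{\mathcal U(\alpha)}f\le\min_{\mathcal U(\alpha)}f,$$

so (18) holds. Choice (I) now gives part (i), and choice (II) gives part (ii). □

We turn to arbitrary signs in (4). Let $\nu$ and $X$ come from Lemma 1 for the family consisting of the single set $\{1,\dots,n\}$. For $u,v\in\Re^n$ and separable $f$, define

$$\hat{\mathcal E}=\frac13\Bigl[\sum_{i<j}w_{ij}\bigl((u_i-\sigma_{ij}u_j)^2+(v_i-v_j)^2\bigr)+\sum_j\nu_j(u_j^2+v_j^2)\Bigr],\qquad F=\frac{f(u+v)+f(u-v)}2 .$$

Use $\xi=v+u$ and $\zeta=v-u$ as coordinates. Then $F=\frac12(f(\xi)+f(-\zeta))$ is separable, and $u_j^2+v_j^2=\frac12(\xi_j^2+\zeta_j^2)$. The expression multiplying $w_{ij}$ becomes

$$\tfrac12\bigl((\xi_i-\xi_j)^2+(\zeta_i-\zeta_j)^2\bigr)\ \text{ if }\sigma_{ij}=1,\qquad\tfrac12\bigl((\xi_i-\zeta_j)^2+(\zeta_i-\xi_j)^2\bigr)\ \text{ if }\sigma_{ij}=-1 .$$

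So $\{\hat{\mathcal E}\le1\}$ is a totally positive ellipsoid in $\Re^{2n}$. Its matrix has diagonal entries at most $(Q_{jj}+\nu_j)/6$, and the inverse has diagonal entries at most $6/\nu_j$. By (5), its variance inflation factors are at most $1+2n\kappa$.

**Lemma 7.** *Let $0<\delta<1$ and $\Omega=\operatorname{osc}_{\mathcal U(8\alpha/\delta)}f$. If $\hat{\mathcal E}\le\alpha^2$, then $F$ lies within $\delta\Omega/(1-\delta)$ of the range of $f$ on $\mathcal U(8\alpha/\delta)$.*

*Proof.* Take three independent $N(0,X)$ vectors, let $g_j\in\Re^3$ collect their $j$th entries, and put $e_j=g_j/\|g_j\|$.

Fix $i<j$ and put $\varrho=\sigma_{ij}X_{ij}$. The vectors $g_i-\sigma_{ij}g_j$ and $g_i+\sigma_{ij}g_j$ are independent, with variances $2(1-\varrho)$ and $2(1+\varrho)$ per coordinate. Nonzero Euclidean vectors satisfy the inequality of [DW64],

$$\Bigl\|\frac a{\|a\|}-\frac b{\|b\|}\Bigr\|\le\frac{2\|a-b\|}{\|a\|+\|b\|}.$$

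Also $\|a\|+\|b\|\ge\|a+b\|$, and a standard normal $g\in\Re^3$ has $\mathbb E\|g\|^{-2}=1$. For $\varrho\ge0$ it follows that

$$\mathbb E\|e_i-\sigma_{ij}e_j\|^2\le\frac{12(1-\varrho)}{1+\varrho}\le12(1-\varrho).$$

For $\varrho<0$ the final bound is trivial. By (5) and (7), we can therefore fix unit vectors $e_j$ with

$$\sum_{i<j}w_{ij}(v_i^2+v_j^2)\|e_i-\sigma_{ij}e_j\|^2\le12\sum_j(\nu_j-d_j)v_j^2. \tag{19}$$

Let $z$ be uniform on the unit sphere of $\Re^3$. Then $U_j=e_j^Tz$ is uniform on $[-1,1]$. Let $W_j$ be $U_j/\delta$ truncated to $[-1,1]$. For every $z$, both $s=U$ and $s=W$ satisfy $|s_j|\le1$ and $|s_i-\sigma_{ij}s_j|\le\|e_i-\sigma_{ij}e_j\|/\delta$. Moreover,

$$(v_is_i-\sigma_{ij}v_js_j)^2\le2(v_i-v_j)^2+(v_i^2+v_j^2)(s_i-\sigma_{ij}s_j)^2 .$$

With (19) this gives $\mathcal E(vs)\le36\alpha^2/\delta^2$. Also $\mathcal E(u)\le3\alpha^2$, because $d\le\nu$. Hence $u+vU$ and $u+vW$ always lie in $\mathcal U(8\alpha/\delta)$.

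Each $W_j$ is distributed as a random sign with probability $1-\delta$, and uniformly on $[-1,1]$ with probability $\delta$. Since $f$ is separable,

$$\mathbb Ef(u+vW)=(1-\delta)F+\delta\,\mathbb Ef(u+vU).$$

Solving for $F$ proves the lemma. □

*Proof of Theorem 1 for pairwise ellipsoids.* The function $F$ is linear in $y$ and piecewise linear in $(\xi,\zeta)$, with at most $2m$ kinks. Let $\mathcal K$ consist of the $y$ for which $F$ is accepted by the system constructed above for $\{\hat{\mathcal E}\le1\}$. This takes $O(m^2+n^4\kappa)$ inequalities.

At $v=0$ we have $F=f(u)$, and $\hat{\mathcal E}\le\mathcal E(u)$ by (6). So $\mathcal K$ is safe.

For tightness put $\delta=\varepsilon/4$ and $\alpha^2=3c_0(L+1)/\varepsilon$, with $L$ taken for $2n$ assets. Suppose $f\ge\varepsilon\Omega$ on $\mathcal U(8\alpha/\delta)$. Since $\delta/(1-\delta)\le\varepsilon/3$, Lemma 7 shows that $\min F\ge\frac23\varepsilon\Omega$ and $\operatorname{osc}F\le\frac53\Omega$ on $\{\hat{\mathcal E}\le\alpha^2\}$. Thus $\min F\ge\frac\varepsilon3\operatorname{osc}F$ there, and $F$ is accepted. The enlargement factor is $8\alpha/\delta=O(\varepsilon^{-3/2}\sqrt L)$. □

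## 5. Illustration: written options and benchmark tracking

For two important types of problem, the margin in (3) takes a simpler form. Suppose first that all options are written, so that $x'\le0$. This is the case left out by the convex model of [ZRK11].

**Corollary 1.** *Let the ellipsoid be pairwise. The cone of Theorem 1(i) contains every portfolio with $x'\le0$ whose payoff is nonnegative on $\mathcal U_{3c\theta}$. For the cone of Theorem 1(ii), the same holds with $3c\sqrt{1+\ln n}$ in place of $3c$.*

*Proof.* Let $\alpha$ be the factor in Theorem 1 for $\varepsilon=1$, and put $\Delta=f(\tilde r)-\min_{\mathcal U_{\alpha\theta}}f$. The payoff is concave and the ellipsoid is symmetric about $\tilde r$, so $\operatorname{osc}_{\mathcal U_{\alpha\theta}}f\le2\Delta$. Concavity along a ray gives

$$0\le\min_{\mathcal U_{3\alpha\theta}}f\le f(\tilde r)-3\Delta.$$

Hence $\min_{\mathcal U_{\alpha\theta}}f\ge2\Delta$, which implies (3) with $\varepsilon=1$. □

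Next consider the tracking model of [LS02, Section 4]. Here the ellipsoid contains the mean return $\mu$. Scenario $k$ has probability $\pi_k$ and return $r_k(\mu)$, obtained by multiplying each $\mu_j$ by a fixed positive number. For a benchmark with weights $g$, the tracking error is

$$e_k(\mu;y)=g^Tr_k(\mu)-f(r_k(\mu);y).$$

Given a nonempty polyhedron $\Xi$ of admissible portfolios, long or short, the problem is

$$V(\theta)=\inf_{y\in\Xi}\Bigl(\sum_k\pi_k\max_{\mu\in\mathcal U_\theta}e_k(\mu;y)^2\Bigr)^{1/2}. \tag{20}$$

As functions of $\mu$, the expressions $t_k\pm e_k$ are payoffs of the form (1), with rescaled exercise prices. Require each of them to belong to the corresponding cone of Theorem 1, and minimize $(\sum_k\pi_kt_k^2)^{1/2}$ over $y\in\Xi$ and $t$. This program has one second order cone and $O(m^2+n^4\kappa)$ linear inequalities per scenario. Let $V'$ be its value.

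**Corollary 2.** *Let the ellipsoid be pairwise, let $\varepsilon\in(0,1]$, and let $\alpha$ be the corresponding factor in Theorem 1. Then*

$$V(\theta)\le V'\le(1+2\varepsilon)\,V(\alpha\theta).$$

*Proof.* Safety gives $t_k\ge\max_{\mathcal U_\theta}|e_k|$ for every feasible solution. Conversely, take $y\in\Xi$ and put $M_k=\max_{\mathcal U_{\alpha\theta}}|e_k|$ and $t_k=(1+2\varepsilon)M_k$. On $\mathcal U_{\alpha\theta}$ we have $t_k\pm e_k\ge2\varepsilon M_k\ge\varepsilon\operatorname{osc}e_k$. So this solution is feasible. □

## 6. Limits of approximation

One may ask whether Theorem 1 holds for all ellipsoids, whether the cone in part (i) can be found efficiently, and whether the margin can be dropped. We use the following two results and one hypothesis.

- **Max-Cut** [KMR17, Corollary 1.3]. For every $\eta>0$ there is $c_\eta>0$ such that no linear programming relaxation of Max-Cut on $N$ vertices with fewer than $2^{N^{c_\eta}}$ inequalities has integrality gap below $2-\eta$. A relaxation consists of one polytope with a point for each cut, and a linear objective for each graph that gives the cut sizes at these points.
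- **The Small Set Expansion Hypothesis** [RS10]. For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two cases for a regular graph on $n$ vertices: some set of $\delta n$ vertices has edge expansion at most $\eta$, or all such sets have edge expansion at least $1-\eta$.
- **Densest subgraphs** [Man26, Theorem 1]. Assume Almost-ETH: for no $\gamma>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\gamma}})$. Then no polynomial time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those in which all $k$-vertex subgraphs have density at most $2^{-\sqrt{\log_2N}}$.

Below, *efficient* means polynomial in the input length and $\kappa$, and cones are described by linear inequalities with auxiliary variables.

**Theorem 3.**

(a) *There are $c'>0$ and, for infinitely many $n$, instances with at most three nonzeros in each row of $C$, nonnegative correlations, and $m$ and $\kappa$ polynomial in $n$, for which every safe $(n,\frac1{10})$-tight cone needs at least $2^{n^{c'}}$ inequalities.*

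(b) *Assume the Small Set Expansion Hypothesis and $P\ne NP$. For no constant $\alpha$ can a safe $(\alpha,1)$-tight cone be constructed efficiently for all totally positive ellipsoids.*

(c) *Assume Almost-ETH. For no $\alpha=(\log n)^{O(1)}$ can a safe $(\alpha,0)$-tight cone be constructed efficiently for all totally positive ellipsoids.*

*Proof.* We use centred coordinates. A translation and a scaling make all exercise prices positive.

(a) Take assets $u_i$ and $u_{ij}$ for $1\le i\le N$ and $1\le i<j\le N$, so that $n=N+\binom N2$. Let the ellipsoid be given by

$$\frac1N\sum_iu_i^2+(800n)^2\sum_{i<j}(u_{ij}-u_i-u_j)^2\le1 .$$

In the corresponding covariance matrix, $u_{ij}$ is $u_i+u_j$ plus independent noise. So all correlations are nonnegative, and $\kappa$ is polynomial in $n$.

Put $\tau(s)=(1-4|s|)^+$ and $\beta(s)=\tau(s)+\tau(s-1)-1$. For a graph with edge set $E$ and maximum cut $\mathrm{mc}\ge|E|/2$, let

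$$\ell(u)=\sum_{ij\in E}\bigl[\tau(u_{ij}-1)+\beta(u_i)+\beta(u_j)\bigr].$$

Each cut gives a point of the ellipsoid, with $u_i\in\{0,1\}$ and $u_{ij}=u_i+u_j$, at which $\ell$ is the size of the cut.

Every bracket lies in $[-2,1]$, so $\operatorname{osc}\ell\le6\,\mathrm{mc}$. If $u_{ij}=u_i+u_j$, a bracket is positive only when $u_i$ and $u_j$ round to different elements of $\{0,1\}$. On the ellipsoid enlarged by $n$ we have $|u_{ij}-u_i-u_j|\le1/800$, so there $\ell\le\mathrm{mc}+|E|/200\le1.01\,\mathrm{mc}$. Hence an $(n,\frac1{10})$-tight cone contains the portfolio with payoff $1.61\,\mathrm{mc}-\ell$.

Write the cone as $\{y\mid Ay+Bw\ge0\text{ for some } w\}$. Let $y_0$ and $y_\ell$ be the portfolios with payoffs 1 and $\ell$, and consider

$$\{z\ge0\mid B^Tz=0,\ z^TAy_0=1\}.$$

By safety and Farkas' lemma, evaluation at a cut has the form $y\mapsto z^TAy$ for some $z$ in this polyhedron. By tightness, $z^TAy_\ell\le1.61\,\mathrm{mc}$ on the whole polyhedron. One more inequality makes it bounded while keeping the points of the cuts. This is a relaxation of Max-Cut with gap at most 1.61, and [KMR17] applies.

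(b) We may take $\alpha\ge1$. Given a regular graph, scale its edge weights $w_{ij}$ so that all degrees are 1. Put $k=\delta n$ and $w(S,S')=\sum_{i\in S,\,j\in S'}w_{ij}$. Take the ellipsoid and the payoff

$$\sum_{i<j}w_{ij}(u_i-u_j)^2+\eta\|u\|^2\le2\eta k,\qquad f(u)=\frac k4-\sum_j(u_j-\tfrac12)^+ .$$

Here $\kappa\le1+1/\eta$. In the first case of the hypothesis, the indicator vector of the non-expanding set violates (2).

In the second case, let $u$ lie in the ellipsoid enlarged by $\alpha$, and put $S=\{u\ge\frac12\}$ and $S'=\{u\ge\frac14\}$. Then $\|u\|^2\le2\alpha^2k$, so $|S'|\le Mk$ with $M=32\alpha^2$. Every set $B$ of at most $k$ vertices has $w(B,B)\le\eta k$. Averaging over subsets of $S'$ gives $w(S',S')\le2M^2\eta k$. The edges from $S$ to the complement of $S'$ have weight at most $32\alpha^2\eta k$. Thus $|S|\le(2M^2+M)\eta k$, and

$$\sum_j(u_j-\tfrac12)^+\le\sqrt{|S|}\,\|u\|\le k/8$$

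once $\eta$ is small enough in terms of $\alpha$. So (3) holds with $\varepsilon=1$. A membership test for the cone would distinguish the two cases.

(c) Given a graph on $N$ vertices and $3\le k\le N$, take an asset $u_i$ for each vertex and an asset $u_e$ for each edge. Join $u_e$ to each of its endpoints $u_i$ by a path of $J=2N^4$ links through new assets. The asset at distance $l$ from $u_e$ on such a path has the *labels* $\{0,l/J,1\}$. Take

$$\mathcal E(u)=\sum_{\text{vertices}}u_i^2+N^2\sum_{\text{links } ab}(u_a-u_b)^2,\qquad \ell(u)=\sum_eu_e-M\sum_a\operatorname{dist}(u_a,\text{labels of } a),$$

with the ellipsoid $\{\mathcal E\le k+1\}$ and the payoff $f=\binom k2-\frac12-\ell$. Both $n$ and $\kappa$ are polynomial in $N$.

If there is a $k$-clique, set its vertices and edges to 1 and the other vertices and edges to 0, and interpolate linearly along the paths. Every asset then sits at a label, $\mathcal E\le k+1$, and $f<0$.

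Suppose instead that all $k$-vertex subgraphs are sparse, and let $\mathcal E(u)\le\alpha^2(k+1)$ and $\ell(u)\ge0$. All coordinates of $u$ are polynomially bounded. So if $M$ is a large power of $N$, rounding to the nearest labels changes $\sum_eu_e$ by at most $\frac12$ and leaves the energy at most $4\alpha^2k$. For large $N$ this is less than $N^2/4$, so no link has a difference of $\frac12$ or more.

A path with $u_e=1$ must then stay at 1 throughout its first half, and a path with $u_i=0$ must stay at 0 throughout its second half. Hence $u_e=1$ forces both endpoints of $e$ to be 1. At most $4\alpha^2k$ vertices have value 1. By averaging, they span $O(\alpha^42^{-\sqrt{\log_2N}})\binom k2$ edges, which is at most $\frac12\binom k2$ for large $N$. Thus $\ell(u)\le\frac12\binom k2+\frac12$, and $f\ge0$ on the enlarged ellipsoid. A membership test would contradict [Man26]. □

## 7. Discussion

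For pairwise ellipsoids, the enumeration of moneyness configurations can be replaced by one multiplier, one reference portfolio of spreads, and the linear system (17). The resulting loss can be bounded independently of the number of underlyings. By Theorem 3(a), no linear system of polynomial size achieves this in general once a row of $C$ may involve three assets.

The computational difficulty in Theorem 1(i) lies entirely in finding the reference portfolio $\omega$. This portfolio depends only on the shape and size of the ellipsoid. Once it is known, it serves all exercise prices, all positions and all scenarios of the tracking model. Theorem 2 assumes only that the function is continuous and separable, so it also applies to model prices of single-stock options that have not yet expired.

The constants in our proofs are large, and we have not tested the model on market data. Safety does not depend on $c_0$, but the typical conservatism remains to be measured. We have also not determined the best enlargement factor that can be reached in polynomial time. Options on baskets and the multi-period problem raised in [LS02] are not covered.
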